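# Excerpts from Multiple Data Records: the price of keeping few segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few contiguous segments can stand in for an informative data archive. Consider $k$ noise-free records of a minimal linear system with $m$ inputs, whose data matrix has $N$ columns and the rank $d$ demanded by the identifiability test. Some $d$ columns forming at most $m+k$ segments retain the rank. For $m+2k\le s\le d$, some $d$ columns forming at most $s$ segments retain every normalized singular value to within a factor $O(N^{2r})$, where
$$r=\Big\lfloor \frac{d-m-2k}{s-m-2k+1}\Big\rfloor$$
and the constant depends only on $d$. For every such system, among selections of bounded size, the exponent $2r$ is optimal for complex data, and for real data when $s=m+2k$. In the other real cases the optimal exponent lies between $r$ and $2r$. With fewer than $m+2k$ segments there is no finite guarantee. The selections maximize volume divided by a squared Vandermonde-type product of the time indices.

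## 1 Introduction

Identification from archival data is usually posed as deciding whether given records determine a model. Once they do, one would like to keep only a small part of them. The columns of the data matrix are windows of $\ell$ samples. Adjacent windows share all but one sample, so they are cheap to keep, but they also tend to resemble one another. We shall determine how this conflict is resolved in the worst case.

The motivation comes from Holcomb and Bitmead [10], who give a rank test for identifiability from multiple records and propose it as a criterion for sorting through an archive. They observe that the price of segmentation is low: their example needs seven samples in one segment, nine in two and eleven in three. For industrial data they replace rank by singular values. This leaves two questions. How many segments can an archive force us to keep? How much of its singular values survives if only $s$ segments are allowed? Carrette et al. [4] and Peretzki et al. [14] give further reasons, and practical methods, for discarding poorly excited data.

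Van Waarde et al. [16], Markovsky and Dörfler [13], and Camlibel and Rapisarda [3] provide conditions under which given data are informative. Van Waarde [15] attains the required rank $d$ with one segment of $d$ windows by choosing the input online. In an archive the input has already been chosen. Our rank result is closer to Frobenius' theorem that a square scalar Hankel matrix has a column basis made of leading and trailing columns [11], and to column selection in controllability matrices [12]. It is an elementary result in that tradition. The quantitative theory is our main contribution.

Goreinov and Tyrtyshnikov [7] and Gu and Eisenstat [9] select columns of maximal or locally maximal volume, and Batson et al. [1] obtain spectral approximations from $O(d)$ weighted columns. These methods apply to any matrix and may return every column as a separate segment. Fabiani and Goulart [6] compress the data matrix into synthetic columns. We borrow the maximal-volume idea and show that a suitable penalty forces the chosen columns into few segments. We know of no earlier worst-case singular value guarantee with fewer than $d$ segments.

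The paper has two parts. The first constructs good selections from any informative archive. The second constructs archives which limit every selection rule. Section 2 poses the problem and Section 3 gives the selection rules. Theorems 1–4 are stated in Section 4, with an example. Section 5 proves the upper bounds and Section 6 the lower bounds.

## 2 Archives, segments and loss

### 2.1 System

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and consider
$$\mathcal S:\qquad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\tag{1}$$
with $u_t\in\mathbb F^m$, $m\ge1$, $y_t\in\mathbb F^p$ and $x_t\in\mathbb F^n$.

**Assumption 1.** $\mathcal S$ is controllable and observable, its signals are measured exactly, and the window length $\ell$ exceeds its lag (largest observability index).

An *archive* consists of $k\ge1$ records, each with at least $\ell$ samples and its own initial state. A *window* is a run of $\ell$ successive samples of one record. Let there be $N$ windows. Label them consecutively within each record, leaving one integer unused between records. The labels form a set $\mathcal T\subset\{1,\dots,2N\}$.

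Let $w_t$ stack the inputs and outputs of window $t$, and put $\mathbb W=[w_t]_{t\in\mathcal T}$. Let $\zeta_t$ stack the initial state and the $\ell$ inputs of that window, and put $Z=[\zeta_t]_{t\in\mathcal T}$. The vector $\zeta_t$ has dimension
$$d=m\ell+n.$$
By observability, $w_t$ is a fixed injective linear function of $\zeta_t$. Hence $\mathbb W$ and $Z$ have the same row space and the same column dependencies. Within a record,
$$\zeta_{t+1}=\mathcal A\zeta_t+\mathcal B u_t^+,\tag{2}$$
where $u_t^+$ is the input entering the window. The pair $(\mathcal A,\mathcal B)$ is $(A,B)$ preceded by a delay line. It is controllable, and $\mathcal B$ has rank $m$.

The archive is *informative* if $\operatorname{rank}\mathbb W=d$. Then $Z$ has full row rank, so the input rows have rank $m\ell$ and both rank conditions of [10, Theorem 1] hold.

### 2.2 Selections

A *selection* is a nonempty set $I\subset\mathcal T$, with data matrix $\mathbb W_I$. Its *segments* are its maximal runs of consecutive integers. A selection of $j$ windows in $s$ segments uses at most
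$$j+s(\ell-1)\tag{3}$$
samples. It is a *basis* if $|I|=\operatorname{rank}\mathbb W_I=d$. A basis passes the rank test on its own.

Write $\operatorname{rms}_I f=(|I|^{-1}\sum_{t\in I}|f_t|^2)^{1/2}$. The *loss* of $I$ is
$$\kappa(I)=\sup_f\frac{\operatorname{rms}_{\mathcal T}f}{\operatorname{rms}_I f}\in(0,\infty],$$
where $f$ ranges over the nonzero vectors in the row space of $\mathbb W$. Equivalently, it is the least $\kappa$ such that
$$\frac1N\mathbb W\mathbb W^*\preceq\frac{\kappa^2}{|I|}\mathbb W_I\mathbb W_I^*.$$
In particular, each singular value of $\mathbb W_I/\sqrt{|I|}$ is at least $1/\kappa(I)$ times the corresponding one of $\mathbb W/\sqrt N$. The same is true for the input rows alone. The loss does not depend on the units of the signals.

From here on, $c$ and $C$ denote positive constants which depend only on $d$ and may change between occurrences.

## 3 Segment selection

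The first rule uses rank alone.

**Step R.i:** Order the windows by decreasing number of successors in their own record, breaking ties by record number. The records are thus aligned at their ends and scanned in parallel.

**Step R.ii:** Accept a window if it raises the rank of those already accepted.

For the other rules, and a set of integers $I=\{t_1<t_2<\cdots\}$, define
$$P_r(I)=\prod_{0<i'-i\le r}(t_{i'}-t_i).$$
If $|I|=d$, then $P_{d-1}(I)$ is the Vandermonde determinant. Let $\omega(I)$ count the unordered pairs of elements of $I$ which share a segment, and put $\operatorname{vol}(I)=\det(\mathbb W_I^*\mathbb W_I)^{1/2}$.

**Rule V:** Choose a basis maximizing $\operatorname{vol}(I)/P_{d-1}(I)^2$.

**Rule V$_r$:** Choose a basis maximizing $\gamma^{\omega(I)}\operatorname{vol}(I)/P_r(I)^2$, where $\gamma=2d^2\,256^r$.

No rule constrains the number of segments explicitly, and none uses the system matrices.

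## 4 The price of few segments

Our results follow. Assumption 1 holds throughout.

**Theorem 1.** *For every informative archive of $k$ records, Steps R.i–ii yield a basis with at most $m+k$ segments. For each $m$ and $k$ there are a system and an informative archive for which no basis has fewer.*

So $d+(m+k)(\ell-1)$ samples always suffice, however sparsely the excitation is scattered through the records.

For a basis $I$, define expansion coefficients $\lambda_\tau$ and Lagrange polynomials $\Lambda_\tau$ by
$$w_t=\sum_{\tau\in I}\lambda_\tau(t)w_\tau,\qquad \Lambda_\tau(t)=\prod_{\tau'\in I\setminus\{\tau\}}\frac{t-\tau'}{\tau-\tau'}.$$
Put $\mu=m+2k$.

**Theorem 2.** *For every informative archive of $k$ records, Rule V yields a basis with at most $\mu$ segments, for which*
$$|\lambda_\tau(t)|\le\Lambda_\tau(t)^2\qquad(\tau\in I,\ t\in\mathcal T).\tag{4}$$

The next two theorems are the main result. They concern a budget of $s$ segments, with
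$$\mu\le s\le d,\qquad r=\Big\lfloor\frac{d-\mu}{s-\mu+1}\Big\rfloor.\tag{5}$$

**Theorem 3.** *Under (5), for every informative archive of $k$ records and $N$ windows, Rule V$_r$ yields a basis with at most $s$ segments and*
$$\kappa(I)\le CN^{2r}.$$

**Theorem 4.** *Fix any system satisfying Assumption 1 and any $k$ with $\mu\le d$. Let $N$ be sufficiently large in terms of $d$, and let $j$ be an integer with $1\le j\le N/(10d)$.*

*(i) For every $\kappa_0$ there is an informative archive of $k$ records and $N$ windows in which every selection of at most $j$ windows and fewer than $\mu$ segments has $\kappa(I)>\kappa_0$.*

*(ii) Under (5), there is an informative archive of $k$ records and $N$ windows in which every selection of at most $j$ windows and at most $s$ segments has*
$$\kappa(I)\ge\begin{cases}c\,(N/j)^{2r},&\text{if }\mathbb F=\mathbb C\text{ or }s=\mu,\\ c\,(N/j)^{r},&\text{otherwise.}\end{cases}$$

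We note that $r=0$ only when $s=d$. Thus, for $\mu\le d$ and selections of bounded size, a loss independent of $N$ can be guaranteed only by allowing $d$ segments. This holds over either field.

### 4.1 Noise-free example

Take $y_t=u_{t-1}$, $\ell=2$ and $k=1$, so that $d=\mu=3$. With $u_0$ denoting the initial state, $\zeta_t=(u_{t-1},u_t,u_{t+1})^T$. Let $u_0=u_{N+1}=H\ge1$, let $u_{t_0}=1$ for some $4\le t_0\le N-3$, and let all other inputs vanish. In terms of the unit vectors $\mathbf e_i$, the nonzero columns are
$$\zeta_1=H\mathbf e_1,\quad \zeta_{t_0-1}=\mathbf e_3,\quad \zeta_{t_0}=\mathbf e_2,\quad \zeta_{t_0+1}=\mathbf e_1,\quad \zeta_N=H\mathbf e_3.$$
The rank scan returns $\{1,t_0-1,t_0\}$, which has two segments. Every basis with at most two segments omits window $1$ or $N$. Its loss is $\sqrt{3(H^2+1)/N}$, which is unbounded in $H$. The three-segment basis $\{1,t_0,N\}$ has loss at most $\sqrt{6/N}$.

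For a larger case, take one record with the gas turbine dimensions of [10]: $m=2$, $n=4$, $\ell=5$ and $d=14$. The theorems give the following guarantees for a basis.

| Segments allowed | 3 | 4 | 5 | 6 | 7 | 9 | 14 |
|---|---|---|---|---|---|---|---|
| Samples, by (3) | 26 | 30 | 34 | 38 | 42 | 50 | 70 |
| Order of loss bound | rank only | $N^{20}$ | $N^{10}$ | $N^6$ | $N^4$ | $N^2$ | $1$ |

## 5 Theory

We use the following notation.

**Segments:** The segments of $I$ are $[a_i,b_i]$, in increasing order, with sizes $d_i=b_i-a_i+1$. Segment $i$ *has a predecessor* if $a_i-1\in\mathcal T$. All but at most $k$ segments have one. We write $\mathcal R=\{q:b_q+1\in\mathcal T\}$.

**Transition space:** By (2), every pair $(\zeta_t,\zeta_{t+1})$ with $t,t+1\in\mathcal T$ lies in
$$\mathcal V=\{(\zeta,\mathcal A\zeta+\mathcal Bu)\},\qquad\dim\mathcal V=d+m.$$

**Exchange:** $I-\tau+t$ denotes $(I\setminus\{\tau\})\cup\{t\}$. For a basis $I$, $\tau\in I$ and $t\in\mathcal T\setminus I$, Cramer's rule gives
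$$|\lambda_\tau(t)|=\operatorname{vol}(I-\tau+t)/\operatorname{vol}(I).\tag{6}$$

The system dynamics enter Theorems 2 and 3 only through the next lemma.

**Lemma 1.** *Let $I$ be a basis and let $J$ index $m+k+1$ of its segments, each having a predecessor. Then there is a nonzero $\alpha\in\mathbb F^J$ such that*
$$\alpha_h=\sum_{q\in\mathcal R}\sum_{i\in J}\lambda_{a_h}(b_q+1)\,\lambda_{b_q}(a_i-1)\,\alpha_i\qquad(h\in J).\tag{7}$$

*Proof:* The set
$$\{t\in I:t+1\in\mathcal T\}\cup\{a_i-1:i\in J\}$$
has at least $d-k+|J|=d+m+1$ elements. Its transitions are therefore dependent. So there is a nonzero $\beta$, supported on this set, with
$$\sum_t\beta_t\zeta_t=0,\qquad\sum_t\beta_t\zeta_{t+1}=0.$$
Put $\alpha_i=\beta_{a_i-1}$. If $\alpha=0$, the first equation contradicts the independence of the basis.

Expand both equations in the basis. The coefficient of $\zeta_{b_q}$ in the first and that of $\zeta_{a_h}$ in the second give
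$$\beta_{b_q}=-\sum_{i\in J}\lambda_{b_q}(a_i-1)\alpha_i,\qquad \alpha_h=-\sum_{q\in\mathcal R}\lambda_{a_h}(b_q+1)\beta_{b_q}.$$
Substitution yields (7). $\square$

The following identity explains the square in Rule V. The matrix $S$ is classical: its entries are the squared eigenvector components of a rank-one modification of a diagonal matrix (see [8]).

**Lemma 2.** *There are positive numbers $\chi_i$ and a doubly stochastic matrix $S$ with positive entries such that, for all segments $h,q,i$,*
$$\chi_h\,\Lambda_{a_h}(b_q+1)^2\,\Lambda_{b_q}(a_i-1)^2=S_{hq}S_{iq}\,\chi_i.$$

*Proof:* Put $\Pi(z)=\prod_{\tau\in I}(z-\tau)$ and $e_q=b_q+1$. Telescoping within each segment gives
$$F(z):=\frac{\Pi(z)}{\Pi(z-1)}=\prod_i\frac{z-a_i}{z-e_i}=1+\sum_q\frac{\eta_q}{z-e_q},\qquad \frac1{F(z)}=1-\sum_i\frac{\xi_i}{z-a_i},$$
where $\eta_q=\Pi(e_q)/\Pi'(b_q)$ and $\xi_i=-\Pi(a_i-1)/\Pi'(a_i)$. These numbers are positive because $a_1<e_1<a_2<e_2<\cdots$.

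The relations $F'(a_i)=-1/\xi_i$ and $(1/F)'(e_q)=1/\eta_q$ say that
$$S_{iq}=\frac{\xi_i\eta_q}{(e_q-a_i)^2}$$
has unit row and column sums. Since $\Lambda_\tau(t)=\Pi(t)/((t-\tau)\Pi'(\tau))$,
$$\Lambda_{a_h}(e_q)\Lambda_{b_q}(a_i-1)=\frac{\eta_q\,\xi_i\,\Pi'(a_i)}{\Pi'(a_h)(e_q-a_h)(e_q-a_i)}.$$
Square this and take $\chi_i=\xi_i\Pi'(a_i)^2$. $\square$

For the next two lemmas let $1\le r\le d-1$ and write $P=P_r$. For $t\notin Y$, let $Q(t,Y)$ be the product of the $r$ smallest distances from $t$ to elements of $Y$.

**Lemma 3.** *If $Y$ is a finite set of at least $r$ integers and $t\notin Y$, then*
$$2^{-r}Q(t,Y)\le P(Y+t)/P(Y)\le Q(t,Y).$$

*Proof:* Let $\delta_i^-$ and $\delta_i^+$ be the distances from $t$ to the $i$th element of $Y$ on its left and right, taken as $\infty$ when that element is absent. Inserting $t$ creates the finite factors $\delta_i^\pm$ with $i\le r$. It removes the finite factors $\delta_i^-+\delta_{r+1-i}^+$. Hence
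$$\frac{P(Y+t)}{P(Y)}=\prod_{i=1}^r\Big(\frac1{\delta_i^-}+\frac1{\delta_{r+1-i}^+}\Big)^{-1}.$$
In each term at least one distance is finite, because $|Y|\ge r$. The term lies between half the smaller distance and the smaller distance. As $\delta_i^-$ increases and $\delta_{r+1-i}^+$ decreases with $i$, these $r$ minima are the $r$ smallest distances overall. $\square$

For $e\in I$, let $\phi(e)$ be the product of the $r-1$ smallest distances from $e$ to the other elements of $I$. Let $R(e)$ be the $r$th smallest.

**Lemma 4.** *Let $|I|=d$, $e,e'\in I$, $t\notin I$ and $|t-e'|=1$. Then*
$$\frac{P(I-e+t)}{P(I)}\le4^r\frac{\phi(e')}{\phi(e)}.$$
*If $e\ne e'$, the right side may be divided by $\min\{R(e),|e-e'|\}$.*

*Proof:* By Lemma 3 the ratio is at most $2^rQ(t,I-e)/Q(e,I-e)$, and $Q(e,I-e)=\phi(e)R(e)$. Also $|t-\tau|\le2|e'-\tau|$ for $\tau\in I-e'$. This settles the case $e=e'$.

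If $e\neq e'$, bound $Q(t,I-e)$ using $e'$ and its $r-1$ nearest neighbours in $I-e$. This gives
$$Q(t,I-e)\le2^{r-1}\phi(e')\max\{1,R(e')/|e-e'|\}.$$
The interval of radius $R(e)$ about $e$ contains at least $r+1$ elements of $I$, so $R(e')\le R(e)+|e-e'|$. Therefore
$$\frac{\max\{1,R(e')/|e-e'|\}}{R(e)}\le\frac1{R(e)}+\frac1{|e-e'|}\le\frac2{\min\{R(e),|e-e'|\}}.$$
This proves the stronger bound, which implies the weaker because the minimum is at least one. $\square$

### Proof of Theorem 1

The scan returns a basis $I$. Put $\zeta_t^+=\zeta_{t+1}$ if $t+1\in\mathcal T$, and $\zeta_t^+=\mathcal A\zeta_t$ otherwise. We claim that the vectors $(\zeta_t,\zeta_t^+)\in\mathcal V$ are independent as $t$ runs over $I$ and the predecessors of its segments.

Suppose there is a dependency, and let $t$ be the last-scanned index in it. If $t\in I$, the first components express $\zeta_t$ through earlier windows, contradicting its acceptance. If $t=a_i-1$, then $t$ has a successor, and so does every window scanned before it. Passing to successors preserves the scan order. The second components then express $\zeta_{a_i}$ through earlier windows, again a contradiction.

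Hence at most $\dim\mathcal V-d=m$ segments have predecessors, and there are at most $m+k$ in all.

For sharpness, let the output be the first input delayed by $k$ steps, with $n=k$ and $\ell>k$. Use the stored inputs as the state. Start the first record with only the oldest stored input equal to one. Apply widely separated unit impulses to inputs $2,\dots,m$ and finally to input 1, and stop $\ell-1$ samples after the last impulse.

The nonzero $\zeta_t$ in this record are $d-k+1$ distinct unit vectors, forming $m+1$ segments. Let each of the other $k-1$ records be a single window holding one of the missing unit vectors. The only basis has $m+k$ segments. $\square$

### Proof of Theorem 2

For $t\notin I$ we have $P_{d-1}(I-\tau+t)/P_{d-1}(I)=|\Lambda_\tau(t)|$. Maximality and (6) give (4). For $t\in I$, (4) holds with equality.

Suppose there are more than $m+2k$ segments. Then Lemma 1 applies to a set $J$ which omits at least one segment. Put $v_i=\chi_i|\alpha_i|$ and choose $h\in J$ with $v_h$ maximal, so $v_h>0$. By (4), (7) and Lemma 2,
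$$v_h\le\sum_{i\in J}(SS^T)_{hi}v_i<v_h,$$
because $SS^T$ is stochastic with positive entries and $J$ omits an index. This is a contradiction. $\square$

### Proof of Theorem 3

By maximality and (6), with $I'=I-\tau+t$ and $t\in\mathcal T\setminus I$,
$$|\lambda_\tau(t)|\le\gamma^{\omega(I)-\omega(I')}\big(P(I')/P(I)\big)^2.\tag{8}$$
Lemma 3 gives $P(I')/P(I)\le2^r(2N)^r$, which is also true for $r=0$. Hence all the coefficients are at most $CN^{2r}$ in modulus. Every $f$ in the row space satisfies $f_t=\sum_\tau\lambda_\tau(t)f_\tau$, so $\kappa(I)\le CN^{2r}$.

It remains to count segments. If $r=0$, then $s=d$ and there is nothing to prove. Let $r\ge1$, and call segment $i$ *short* if $d_i\le r$. We show that at most $\mu$ segments are short.

Otherwise Lemma 1 applies to a set $J$ of short segments. For $h,i\in J$ and $q\in\mathcal R$ put
$$v_i=|\alpha_i|\,\phi(a_i)^2\gamma^{-d_i},$$
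$$U_{hq}=|\lambda_{a_h}(b_q+1)|\frac{\phi(a_h)^2}{\phi(b_q)^2}\gamma^{d_q-d_h},\qquad V_{qi}=|\lambda_{b_q}(a_i-1)|\frac{\phi(b_q)^2}{\phi(a_i)^2}\gamma^{d_i-d_q}.$$
Then (7) gives
$$v_h\le\sum_{q\in\mathcal R}\sum_{i\in J}U_{hq}V_{qi}v_i.\tag{9}$$

Moving an endpoint of segment $h$ to a position adjacent to a different segment $q$ changes $\omega$ by at least $d_q-d_h+1$. Shifting a segment by one place does not decrease $\omega$. Both statements allow for segments merging, which only increases $\omega$. Thus (8) and Lemma 4 bound every entry of $U$ and $V$ by $16^r$.

Let $\Delta_h\ge2$ be the distance from segment $h$ to the rest of $I$. If $h$ is short, each of its elements $e$ has $R(e)\ge\Delta_h$. The stronger bound of Lemma 4 then gives, for $h\in J$ and wherever the entries are defined,
$$U_{hq}\le\frac{16^r}{\gamma\Delta_h^2}\quad(q\ne h),\qquad V_{hi}\le\frac{16^r}{\gamma\Delta_h^2}\quad(i\ne h).\tag{10}$$

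Every term of (9) contains a factor covered by (10), except the term $q=i=h$, which is present when $h\in\mathcal R$. For that term, let $I^\pm$ be $I$ with segment $h$ shifted by $\pm1$. These shifts preserve the order of the elements. Each factor $x$ of $P(I)$ therefore contributes either $x^2$ or $x^2-1$ to $P(I^+)P(I^-)$, and the gap $\Delta_h$ is a factor of the second kind. By (8),
$$U_{hh}V_{hh}=|\lambda_{a_h}(b_h+1)\lambda_{b_h}(a_h-1)|\le\Big(\frac{P(I^+)P(I^-)}{P(I)^2}\Big)^2\le1-\Delta_h^{-2}.$$
There are at most $d^2$ other terms, so
$$\sum_{q,i}U_{hq}V_{qi}\le1-\frac1{\Delta_h^2}+\frac{d^2\,256^r}{\gamma\Delta_h^2}=1-\frac1{2\Delta_h^2}<1.$$
This contradicts (9) at an $h$ maximizing $v_h$.

Hence there are $s_0\le\mu$ short segments. The others have at least $r+1$ elements each, so the number of segments is at most
$$s_0+\frac{d-s_0}{r+1}\le\mu+\frac{d-\mu}{r+1}<s+1,$$
where the last inequality follows from (5). $\square$

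**Remark 1 (Noisy data).** For arbitrary signals, $w_{t+1}$ is a linear function of $w_t$ and one new sample. The transitions therefore lie in a space of dimension $\operatorname{rank}\mathbb W+m+p$. The proofs of the upper bounds used only such a dimension count. So the upper bounds in Theorems 1–3 hold for any data with $\mathbb W\neq0$, with $d$ replaced by $\operatorname{rank}\mathbb W$ and $m$ by $m+p$.

**Remark 2 (Computation).** Rule V can be replaced by local search. In Lemma 2, expansion at infinity gives $\sum\xi_i=\sum\eta_q=d$. The unit row and column sums then give $\xi_i,\eta_q\ge1/d$. So every entry of $S$ and of $SS^T$ is at least $2\varepsilon$, where $\varepsilon=1/(8d^2N^2)$.

Since $(1+\varepsilon)^2(1-2\varepsilon)<1$, the bound of $\mu$ segments still follows if (4) holds only up to a factor $1+\varepsilon$. Start from greedy column pivoting, whose volume is within a factor $d!$ of the maximum [5]. Make any exchange which improves the objective by more than $1+\varepsilon$. The search stops after $O(d^4N^2\log(2N))$ exchanges.

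## 6 Worst-case archival data sets

The second part of the paper proves Theorem 4. The construction has three features:

1. impulses at $\mu-1$ separated windows each require a segment of their own;
2. the remaining excitation is carried by slowly modulated packets;
3. over any short stretch, a packet is nearly annihilated by a filter of low degree.

Put $\nu=d-\mu+1\ge1$, and let $\sigma$ be the forward shift. Given record lengths and a scalar signal $v$ on each record, let $H_\nu(v)$ be the $\nu\times N$ matrix of its length-$\nu$ windows. Its row space consists of the sequences $\Psi(\sigma)v$ with $\deg\Psi<\nu$.

**Lemma 5.** *Fix the number of windows in each record. Let $X$ be a $d\times N$ matrix whose rows are the $2k$ indicators of the first and last windows of the records, any $m-1$ further rows, and the rows of any $H_\nu(v)$. Then $X$ is a limit of matrices row-equivalent to matrices $Z$ of archives of $\mathcal S$.*

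*Proof:* Let $\mathcal Z$ be the set of such limits. It is closed and invariant under invertible row operations.

By Brunovský's theorem [2], feedback and changes of coordinates turn the controllable system (2) into $m$ delay lines with lengths $\nu_1\ge\dots\ge\nu_m\ge1$ summing to $d$. Inputs and initial states are free. So $\mathcal Z$ contains every stack of blocks $H_{\nu_1}(v^1),\dots,H_{\nu_m}(v^m)$.

Suppose $i\ne1$ and $\nu_1\ge\nu_i\ge2$. We show that the depths $(\nu_1,\nu_i)$ can be replaced by $(\nu_1+1,\nu_i-1)$. Let $v,v'$ be signals for the new depths, and pad each record of $v'$ with a final zero. Use $v$ in block 1 and $\sigma^{\nu_1-\nu_i+1}v+\epsilon v'$ in block $i$.

From each of the first $\nu_i-1$ rows of block $i$, subtract the matching row of block 1 and divide by $\epsilon$. This leaves $H_{\nu_i-1}(v')$. The last row tends to $\sigma^{\nu_1}v$ as $\epsilon\to0$, which completes $H_{\nu_1+1}(v)$. Repeating the step gives the depths $(d-m+1,1,\dots,1)$.

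Next, a block of depth $q+1$ can be replaced by any block of depth $q$ together with an end indicator. Given $v$, prefix one sample to every record, equal to $1/\epsilon$ in a chosen record and zero in the others. The lower $q$ rows are $H_q(v)$. The top row, multiplied by $\epsilon$, tends to the indicator of the chosen record's first window. Appending a sample treats last windows in the same way. Doing this $2k$ times gives $X$. $\square$

Set $M=\lfloor N/(10d)\rfloor$, $K=2d$, $\theta=\pi/M$ and $[x]=\sin(x\theta)$. Note that $j\le M$. The packet envelope is
$$g_t=\prod_{i=1}^K[t+i]\quad(0\le t<M-K),\qquad g_t=0\quad\text{otherwise}.$$
The product formula remains valid for $-K\le t\le M-1$. We have $0\le g_t\le1$ and $|g_{t+1}-g_t|\le K\theta$. For large $N$, also $g_t\ge c$ on the middle third $M/3\le t\le2M/3$. Norms of polynomials below are norms of their coefficient vectors.

**Lemma 6.** *For $0\le\rho\le d$ and integers $\tau_1,\dots,\tau_\rho$, there is a real polynomial $\psi$ of degree at most $\rho$ such that, for all $t$,*
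$$(\psi(\sigma)g)_t=E_t\prod_{i=1}^\rho[t-\tau_i].$$
*Here $E_t=\prod_{i=\rho+1}^K[t+i]$ for $-K\le t\le M-1-\rho$, and $E_t=0$ otherwise. The coefficient of $z^\rho$ in $\psi$ has modulus at least $(K\theta)^{-\rho}\prod_i|[\tau_i+\rho]|$. If $0\le\tau_i\le M-2K$ for all $i$, then $|\psi(-1)|=\|\psi\|_1$.*

*Proof:* For $h+q\le\rho$ define
$$G_{h,q}(t)=\prod_{i=\rho-h+1}^{\rho}[t+i]\prod_{i=K+1}^{K+q}[t+i].$$
Then $g_{t+q}=E_tG_{\rho-q,q}(t)$ for $0\le q\le\rho$ and all $t$. For $h+q<\rho$, put $x=\rho-h$ and $y=K+q+1$. The sine identity
$$[t-\tau][y-x]=[\tau+y][t+x]-[\tau+x][t+y]$$
gives
$$[t-\tau]\,G_{h,q}=\frac{[\tau+y]}{[y-x]}G_{h+1,q}-\frac{[\tau+x]}{[y-x]}G_{h,q+1},\qquad 0<[y-x]\le K\theta.$$
Starting from $G_{0,0}=1$, this expands $\prod_i[t-\tau_i]$ as $\sum_q\psi_qG_{\rho-q,q}$. Take $\psi(z)=\sum_q\psi_qz^q$.

The coefficient $\psi_\rho$ arises only by taking the second term at every step, always with $x=\rho$. This gives its lower bound. If $0\le\tau_i\le M-2K$, then all the numbers $[\tau_i+x]$ and $[\tau_i+y]$ are nonnegative. Hence $(-1)^q\psi_q\ge0$ for every $q$. $\square$

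**Lemma 7.** *Let $0\le r\le d$ and let $T$ be a nonempty set of at most $j+d$ consecutive integers. There is a real polynomial $\psi$ of degree at most $r$ with $\|\psi\|_1=|\psi(-1)|=1$ and*
$$|(\psi(\sigma)g)_t|\le C(j\theta)^{2r}\qquad(t\in T).$$

*Proof:* Let $\tau=\min T$. Suppose first that $j+2K\le\tau\le M-j-2K$. Apply Lemma 6 with $\rho=r$ and all $\tau_i=\tau$.

Since $[\tau+r]\ge2j\theta/\pi$, we have $|[t+i]|\le C[\tau+r]$ for $t\in T$ and $1\le i\le K$. As $K-r\ge r$, it follows that
$$|(\psi(\sigma)g)_t|\le C[\tau+r]^r(j\theta)^r,\qquad\text{while}\qquad\|\psi\|_1\ge[\tau+r]^r(K\theta)^{-r}.$$
Normalizing $\psi$ proves the claim.

Otherwise, every $t\in T$ in the support of $g$ lies within $Cj$ of $0$ or $M$. Each of the $K\ge2r$ factors of $g_t$ is then at most $\min\{1,Cj\theta\}$, and $\psi=1$ suffices. $\square$

### Proof of Theorem 4

*Layout.* We construct a matrix $X$ as in Lemma 5. Its $m-1$ free rows are indicators of further single windows, giving $\mu-1$ indicator rows in all. The signal $v$ vanishes outside the first record, where
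$$v_t=\sum_i z_i^{\,t}g_{t-o_i},\qquad|z_i|=1.$$
There are at most $\max\{\nu,2\}$ packets, with offsets $o_i$ and frequencies specified below.

A *site* is one of the indicator windows, or the set of columns of $H_\nu(v)$ which meet one packet. There are at most $d+1$ sites, each containing at most $M$ windows. Since $N\ge10dM$, we can choose the record lengths and offsets so that sites in the same record are more than $M$ apart. A segment of at most $j$ windows then meets at most one site.

Shifts of a nonzero finitely supported sequence are independent, and the indicators are supported away from the packets. Hence $X$ has rank $d$.

It suffices to find, for each selection $I$ under consideration, a row combination $f$ of $X$ for which $\operatorname{rms}_{\mathcal T}f$ strictly exceeds the claimed bound times $\operatorname{rms}_If$. There are finitely many selections. These strict inequalities and full rank therefore persist near $X$, and Lemma 5 supplies an informative archive of $\mathcal S$ satisfying them. In part (ii), strictness is obtained by decreasing $c$.

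*Part (i).* Use one packet, so there are $\mu$ sites. A selection with fewer than $\mu$ segments misses one. A nonzero row of $X$ then vanishes on it.

*Part (ii).* By the same argument, we may assume that $I$ contains every indicator window. At most $s'=s-\mu+1$ segments then meet packets, and (5) gives $rs'\le\nu-1$.

*Complex data.* Use $\nu$ packets, with $z_i$ the $\nu$th roots of unity. For each segment meeting packet $i$, apply Lemma 7 to the times of the samples of $v$ which it covers, shifted by $-o_i$, and form $\psi(z/z_i)$. Let $\Psi$ be the product of these polynomials. Then $\deg\Psi\le\nu-1$, so $f=\Psi(\sigma)v$ is a row combination of $X$.

On a selected segment meeting a packet, its own factor reduces that packet to at most $C(j\theta)^{2r}$. The product of the other factors has $1$-norm at most one. On the other selected segments $f=0$. Thus
$$\operatorname{rms}_If\le C(j\theta)^{2r}.\tag{11}$$

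A product of at most $d$ unit-norm polynomials of degree at most $d$ is nonzero, so compactness gives $\|\Psi\|_2\ge c$. By Parseval's identity, $|\Psi(z_i)|\ge c$ for some $i$. On the middle third of that packet, for large $N$,
$$|f_t|\ge|\Psi(z_i)|\,g_{t-o_i}-dK\theta\ge c.\tag{12}$$
Hence $\operatorname{rms}_{\mathcal T}f\ge c$. As $\theta\le C/N$, (11) gives the bound $c(N/j)^{2r}$.

*Real data with $s=\mu$.* Use two packets, with $z_1=1$ and $z_2=-1$. At most one segment meets a packet. Form the real polynomial $\Psi$ as before, so (11) holds. At the frequency $z_i$ of an untouched packet, $|\Psi(z_i)|=1$ by Lemma 7. So (12) holds too, with the same conclusion.

*Real data in general.* Use one packet, $v_t=g_{t-o}$. In each segment meeting its site, choose a window $o+\tau$ of that site, so $-d\le\tau\le M$. Apply Lemma 6 with each such $\tau$ repeated $r$ times. The total degree is at most $rs'\le\nu-1$. The resulting row combination satisfies
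$$f_{o+t}=E_t\prod_\tau[t-\tau]^r,$$
so $|f|\le(j\theta)^r$ on $I$.

For large $N$, at least $M/6$ points $t$ of the middle third satisfy $M/(20d)\le|t-\tau|\le3M/4$ for every chosen $\tau$. At these points $|f_{o+t}|\ge c$. Hence $\operatorname{rms}_{\mathcal T}f\ge c$, which gives the bound $c(N/j)^r$. $\square$

**Remark 3 (Well-conditioned archives).** Lemma 5 uses signals of very different amplitudes, but polynomial loss also occurs without them. Take $m=k=1$, complex data and $1\le s\le d$. In Brunovský coordinates, let $Z=H_d(v)$ with $d$ packets at the $d$th roots of unity.

The entries of $Z$ are bounded by one. The argument for (12), applied to every unit-norm $\Psi$, gives $\sigma_{\min}(Z)\ge c\sqrt N$. Yet the argument for (11) shows that every selection of at most $j$ windows in at most $s$ segments has loss at least $c(N/j)^{2\lfloor(d-1)/s\rfloor}$.

## 7 Conclusion

An informative noise-free archive of $k$ records can always be cut down to $m+k$ short segments without losing identifiability. Retaining its singular values costs more. When $m+2k\le d$, for selections of bounded size, a finite worst-case guarantee first becomes available at $m+2k$ segments. A guarantee independent of the archive length becomes available only at $d$ segments. Between these limits, penalized volume maximization attains the optimal power of $N$ for complex data.

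For real data with $m+2k<s<d$, we have shown only that the optimal exponent lies between $r$ and $2r$, and its exact value remains open. The constants in Theorem 3 are large and have not been optimized. Further work is also needed on fast selection rules, and on the better guarantees which may hold for stationary excitation.
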